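\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\rep}{\mathrm{rep}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Certified but Misaligned: One-Step Audits of Mean--Variance Agents That Observe Their Own Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean--variance trading agent can be audited by checking that no single change of action improves its criterion by more than $\tau$. We determine what this check guarantees when the agent observes its own portfolio. In every frictionless finite-regime market with nonzero conditional risk premia, any bounded strategy is followed exactly, outside a closing window, by a policy that passes the check at every history. The only extra inputs are the previous position and the last market transition. For a fixed time-homogeneous market and a fixed bound on the strategy's distance from equilibrium, the window has $\log_2\log(1/\tau)+O(\log T)$ of the $T$ periods. With $n$ periods left, the worst certified position error has exact order $\tau^{2^{-n}}$ while that quantity is small, so the necessary tolerance is doubly exponential in the horizon. The same error can be forced on agents that observe only wealth. For one asset with iid returns, positive mean and an atom at its worst loss, one step of size $\sqrt\tau$ in the last trading rule imposes it on \emph{every} such certified agent. A smooth return density removes this second effect. Holding future positions fixed, rather than the future policy, restores a $\sqrt\tau$ guarantee for all agents.
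\end{abstract}

\section{Introduction}
A validation report is useful when passing it restricts what an agent does. For an additive expected reward, a local check suffices: if no single action can be improved by more than $\tau$, the agent loses at most $T\tau$ over $T$ periods, whatever it observes~\cite{kakade2002}. Terminal mean--variance is time-inconsistent, and its reference policy is an equilibrium among successive decision dates. The gain from a one-step deviation is then the natural measure of approximate equilibrium.

Tavakoli et al.~\cite{tavakoli2026}, Theorem~1, bound this gain by actor and critic residuals and use the bound as an acceptance test. Their policies depend only on an exogenous regime. Their Section~7 leaves open policies that depend on wealth or on transaction-cost states, although wealth and holdings are standard inputs of trading agents. The obvious next step is to bound the same gain for these agents.

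We show that even exact knowledge of that gain would give very little assurance. The exact equilibrium remains unique. However, a position error $\epsilon$ costs the date that makes it only order $\epsilon^2$, while it can change the variance faced by the preceding date by order $\epsilon$. That date will then accept an error of order $\sqrt\epsilon$. A few repeated square roots erase any practical tolerance. In a twelve-period binomial market, a policy with deviation gain at most $10^{-30}$ starts by shorting an asset with positive premium and gives up 84\% of the equilibrium criterion.

\paragraph{Contributions.}
We prove: (i) a folk theorem for one-step audits, valid in every frictionless finite-regime market with nonzero conditional premia; (ii) matching upper and lower bounds on the tolerance needed to control positions in those markets; and (iii) a forcing theorem for wealth-only policies in one-asset iid markets with an atom at the worst loss. In (iii) the earlier trading rules are not designed by us: passing the audit is what makes them wrong. Two complementary bounds identify audits that remain informative. Table~\ref{tab:summary} summarises the results.

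\begin{table}[t]
\centering\small
\caption{Worst position error of an accepted policy with $n$ periods left, as $\tau\to0$. Rows 2 and 3 concern one asset with iid returns and positive mean. The theorems give the dependence of the constants on $n$.}
\label{tab:summary}
\begin{tabular}{lllll}
\toprule
Audit & Policy inputs & Returns & Error & Result\\
\midrule
One-step & Regime & General & $O(\sqrt\tau)$ & Proposition~\ref{pr:replay}\\
One-step & Wealth & Smooth density & $O(\sqrt\tau)$ & Proposition~\ref{pr:smooth}\\
One-step & Wealth & Finite support, losses possible & $\Theta(\tau^{2^{-n}})$ & Theorem~\ref{th:wealth}\\
One-step & Position, last transition & Nonzero premia & $\Theta(\tau^{2^{-n}})$ & Theorem~\ref{th:rate}\\
Replay & Any & General & $O(\sqrt\tau)$ & Proposition~\ref{pr:replay}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Roadmap.}
Section~3 defines the audit and gives a comparison identity. Sections~4 and~5 treat agents that observe positions and wealth, respectively. Section~6 gives the replay audit and a worked decision. Sections~7--8 deal with smooth returns and Lipschitz policies.

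\section{Related work}
\paragraph{Equilibrium learning and certification.}
Basak and Chabakauri~\cite{basak2010} and Bj\"ork and Murgoci~\cite{bjork2014} obtain the equilibrium by backward recursion. Dai et al.~\cite{dai2023}, Lesmana and Pun~\cite{lesmana} and Guo et al.~\cite{guo2026} learn equilibria from samples. The certificate of Tavakoli et al.~\cite{tavakoli2026} is unaffected by our results within its stated policy class. Czichowsky~\cite{czichowsky2013}, Definition~3.1 and Lemma~3.2, defines equilibrium through perturbations that leave later positions unchanged; see also Hu et al.~\cite{hu2012}. Our replay audit is the approximate version of this open-loop notion, and its bound is a routine estimate for Czichowsky's recursion. The two notions have the same exact solution here. What we add is that their approximate solutions differ drastically.

\paragraph{Approximate equilibria and stability.}
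Dong et al.~\cite{dong2026}, Definition~2.2, propose the rate of deviation gain as a criterion for assessing computed strategies in continuous time. Bayraktar et al.~\cite{bayraktar2023} use approximate equilibria to restore continuity in time-inconsistent stopping. Desmettre~\cite{desmettre2026}, Theorem~2.14, proves convergence of exact discrete equilibria for smooth uniformly elliptic diffusions. Wu~\cite{wu2026} studies the conditioning of entropy-regularised equilibria. Discontinuous policies are familiar from hyperbolic consumption models~\cite{harris2001}. We know of no earlier determination of how far an approximate mean--variance feedback equilibrium can lie from the exact one.

\paragraph{Small incentives in finite games.}
Radner~\cite{radner1980} sustains collusion through approximate optimality. Beno\^it and Krishna~\cite{benoit1985} use a closing phase to enforce earlier behaviour. Akerlof and Yellen~\cite{akerlof1985} stress that second-order private losses have first-order effects on others. The closest precedents for Section~4 are Chou and Geanakoplos~\cite{chou1988} and Conlon~\cite{conlon1996}, who iterate this effect backwards from the end of a smooth finite game. That amplification idea is theirs. We also borrow the use of indifference~\cite{ely2002} and of actions as memory~\cite{barlo2009}.

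Our setting has one investor, one criterion and no payoff-relevant endogenous state. Incentives come from a lottery between two continuations that have equal value but different means. Theorem~\ref{th:wealth} uses a different argument, since wealth does not reveal past actions and the conclusion covers every certified completion of the last rule.

\section{Objectives and deviation gains}
\subsection{Market, policies and audit}
We use the market of~\cite{tavakoli2026}. The regime $Z_t$ is exogenous and takes finitely many values. Given the past, the law of $(R_t,Z_{t+1})$ depends only on $(t,Z_t)$. The excess return $R_t\in\mathbb R^d$ has conditional mean $m_t$ and covariance $\Sigma_t\succ0$. Wealth satisfies $X_{t+1}=sX_t+R_t^\top u_t$ with $s>0$, and the date-$t$ criterion is $\E_tX_T-\varphi\Var_tX_T$ with $\varphi>0$. Replacing $X_t$ by $\varphi s^{T-t}X_t$ and $u_t$ by $\varphi s^{T-t-1}u_t$ multiplies the criterion by $\varphi$. We therefore take $s=\varphi=1$.

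A \emph{history} records an arbitrary initial wealth, the regimes and returns so far (in their supports), and arbitrary past positions. A \emph{policy} $\pi$ is a sequence of bounded Borel functions of the history. A \emph{strategy} is a policy that depends only on regimes and returns. Let $J_t(v)$ be the criterion when $v$ is held at date $t$ and $\pi$ is followed afterwards. The one-step deviation gain is
\[
 \mathcal E_t=\sup_{v\in\mathbb R^d}J_t(v)-J_t(\pi_t).
\]
Call $\pi$ \emph{$\tau$-certified} if $\mathcal E_t\le\tau$ at every date and history. This is the ideal audit: it knows the model and inspects every state.

The equilibrium strategy and its expected remaining gain satisfy $a_T^\eq=0$ and
\[
 u_t^\eq=\Sigma_t^{-1}\bigl(m_t/2-\Cov_t(R_t,a^\eq_{t+1})\bigr),\qquad
 a_t^\eq=m_t^\top u_t^\eq+\E_ta_{t+1}^\eq .
\]
Both depend only on $(t,Z_t)$. The equilibrium surprise $Y_t=R_t^\top u_t^\eq+a_{t+1}^\eq-a_t^\eq$ obeys
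\begin{equation}\label{eq:foc}
 \E_tY_t=0,\qquad 2\Cov_t(R_t,Y_t)=m_t .
\end{equation}

Assume throughout that $m_t(z)\ne0$ for all $t,z$. Then $Y_t$ takes both signs. Put $\zeta_t=1$ if $Y_t\ge0$ and $\zeta_t=-1$ otherwise, and let $\theta_t=\|m_t\|_{\Sigma_t^{-1}}$ be the conditional Sharpe ratio. Fix positive constants such that, at all dates and regimes,
\begin{equation}\label{eq:constants}
 \theta\le\theta_t\le\bar\theta,\qquad \kappa\le\E_t|Y_t|\le\bar\kappa,\qquad \Var_t\zeta_t\ge\nu^2 .
\end{equation}
With iid returns none of them depends on $T$.

In any time-homogeneous market, $\theta,\bar\theta,\kappa,\nu$ can still be chosen independently of $T$. Indeed, in each regime $Y_t$ lies in the fixed finite-dimensional span of the return coordinates and the next-regime indicators. Equivalence of norms gives $\E_t|Y_t|\ge c\sqrt{\Var_tY_t}$. Equation~\eqref{eq:foc} gives $\Var_tY_t\ge\theta_t^2/4$, and $\E_t|Y_t|=\Cov_t(Y_t,\zeta_t)$ gives $\Var_t\zeta_t\ge c^2$.

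We measure the position error $\Delta_t=\pi_t-u_t^\eq$ in the norm $\|\Delta_t\|_\Sigma=(\Delta_t^\top\Sigma_t\Delta_t)^{1/2}$. We write $n=T-t$ for the number of periods left and, for $0<\tau<1$,
\[
 \epsilon_n=\tau^{2^{-n}},\qquad\text{so that}\quad \epsilon_0=\tau,\quad\epsilon_{n+1}=\sqrt{\epsilon_n}.
\]

\subsection{A comparison identity}
Let $J_t^\eq$ be the criterion obtained by following $u^\eq$ from the current history. Define the excess mean, excess action value and excess value of $\pi$ by
\[
 A_t=\E_tX_T-X_t-a_t^\eq,\qquad Q_t(\Delta)=J_t(u_t^\eq+\Delta)-J_t^\eq,\qquad U_t=Q_t(\Delta_t),
\]
with $A_T=U_T=0$. Thus $\mathcal E_t=\sup Q_t-U_t$ and $A_t=m_t^\top\Delta_t+\E_tA_{t+1}$.

\begin{lemma}\label{le:identity}
With $A_{t+1},U_{t+1}$ evaluated after the position $u_t^\eq+\Delta$,
\begin{equation}\label{eq:identity}
 Q_t(\Delta)=\E_tU_{t+1}-2\E_t[Y_tA_{t+1}]-\Var_t(R_t^\top\Delta+A_{t+1}).
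\end{equation}
\end{lemma}
\begin{proof}
The law of total variance gives $J_t(v)=\E_t[J_{t+1}(\pi_{t+1})]-\Var_t(\E_{t+1}X_T)$, where $J_T=X_T$. For $v=u_t^\eq+\Delta$,
\begin{equation}\label{eq:mean}
 \E_{t+1}X_T=X_t+a_t^\eq+Y_t+R_t^\top\Delta+A_{t+1}.
\end{equation}
Subtracting the same formula for the equilibrium yields
\[
 Q_t(\Delta)=m_t^\top\Delta+\E_tU_{t+1}-2\Cov_t(Y_t,R_t^\top\Delta+A_{t+1})-\Var_t(R_t^\top\Delta+A_{t+1}).
\]
Apply Eq.~\eqref{eq:foc}.
\end{proof}
The middle term of Eq.~\eqref{eq:identity} is linear in future errors. For a strategy it does not depend on the current action, so it cancels from the deviation gain. It need not cancel when the policy observes its own portfolio.

\section{Certifying an agent that observes its position}
\subsection{Any bounded strategy can pass}
Fix a target strategy $\bar u$ with $\|\bar u_t-u_t^\eq\|_\Sigma\le\bar D$, where $\bar D>0$. Put
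\[
 L=\bar D(1+T\bar\theta),\qquad \gamma=2\kappa\theta .
\]

\begin{theorem}\label{th:folk}
Let $0<\tau<\min\{1,\gamma^2/4\}$. There are a $\tau$-certified policy and an integer
\begin{equation}\label{eq:k}
 k\le\Bigl\lceil\log_2\log_2\frac{\gamma^2}{\tau}\Bigr\rceil
 +\Bigl\lceil\frac{\log(1+2L^2/\gamma^2)}{\log(1+\theta\nu)}\Bigr\rceil
\end{equation}
such that the policy, run from date $0$, holds exactly $\bar u_t$ at every date $t<T-k$ on every market path. At all histories it satisfies $\|\Delta_t\|_\Sigma\le\max\{L,\sqrt\tau\}$. If $\bar u_t$ depends only on $Z_t$, then $\pi_t$ depends only on $(Z_{t-1},u_{t-1},R_{t-1},Z_t)$.
\end{theorem}
The target may be cash, the optimum of a myopic reward, or the reverse of every equilibrium position. We first describe the policy.

\paragraph{Construction.}
Let $\Lambda(w)=\max\{2\kappa w,\nu^2w^2\}$. Take $1\le k\le T$ and positive numbers $\delta_1,\dots,\delta_k$. Put $w_0=0$ and $w_n=\theta(\delta_1+\dots+\delta_n)$, and require
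\begin{equation}\label{eq:ladder}
 \delta_1^2\le\tau,\qquad \delta_n^2\le\Lambda(w_{n-1})\quad(2\le n\le k),\qquad L^2\le\Lambda(w_k)\quad\text{if }k<T.
\end{equation}
Let $N=T-k$ and $\xi_t=\Sigma_t^{-1}m_t/\theta_t^2$, so that $m_t^\top\xi_t=1$ and $\|\xi_t\|_\Sigma=1/\theta_t$. For a small $\eta>0$, prescribe two distinct positions at each date:
\[
 v_t^+=\bar u_t,\quad v_t^-=\bar u_t-\eta\xi_t\quad(t<N);\qquad\quad
 v_t^\pm=u_t^\eq\pm\theta\delta_{T-t}\,\xi_t\quad(t\ge N).
\]
Define
\[
 \bar A_t=\E_t\sum_{t\le j<N}m_j^\top(\bar u_j-u_j^\eq),\qquad
 W_t=\begin{cases}w_k+(N-t)\eta/2,&t<N,\\ w_{T-t},&t\ge N.\end{cases}
\]
The policy holds $v_t^{\sigma_t}$. The initial sign $\sigma_0$ is fixed, and later signs follow two rules.
\begin{enumerate}
\item If $u_t=v_t^\pm$, set $\sigma_{t+1}=\pm1$.
\item Otherwise set $\sigma_{t+1}=\chi\zeta_t$. Here $\chi\in\{1,-1\}$, with ties resolved as $1$, maximises
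\begin{equation}\label{eq:lottery}
 2\chi W_{t+1}\E_t|Y_t|+\Var_t\bigl(R_t^\top(u_t-u_t^\eq)+\bar A_{t+1}+\chi W_{t+1}\zeta_t\bigr).
\end{equation}
\end{enumerate}
In words, an unprescribed position lets the next market move decide whether the agent will finish above or below the equilibrium position. The rules do not use $\sigma_t$, so the policy needs no hidden memory.

\begin{lemma}\label{le:construction}
Under Eq.~\eqref{eq:ladder}, for small $\eta$ and either $\sigma_0$, this policy is $\tau$-certified. Moreover, $\mathcal E_t=0$ for $N\le t\le T-2$.
\end{lemma}
\begin{proof}
Following the policy preserves the sign. Summing expected excess gains gives
\[
 A_t=\bar A_t+\sigma_tW_t-(N-t)_+\eta/2 .
\]
Adding a constant to $A_{t+1}$ does not affect Eq.~\eqref{eq:identity}. Hence the position $v_t^\pm$ has excess value $U_t^\pm$, a function of the market history, where $U_T^\pm=0$ and
\begin{equation}\label{eq:obey}
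 U_t^\pm=\E_tU_{t+1}^\pm-2\E_t[Y_t\bar A_{t+1}]-\omega_t^\pm,\qquad
 \omega_t^\pm=\Var_t\bigl(R_t^\top(v_t^\pm-u_t^\eq)+\bar A_{t+1}\bigr).
\end{equation}
Expression~\eqref{eq:lottery} is at least $2\kappa W_{t+1}$ for $\chi=1$. Its average over the two signs is at least $\nu^2W_{t+1}^2$, because the terms linear in $\chi$ cancel. Its maximum is therefore at least $\Lambda(W_{t+1})$. By Eq.~\eqref{eq:identity}, every unprescribed position satisfies
\begin{equation}\label{eq:disobey}
 Q_t\le\E_t\max\{U_{t+1}^+,U_{t+1}^-\}-2\E_t[Y_t\bar A_{t+1}]-\Lambda(W_{t+1}).
\end{equation}

For $t\ge N$ we have $\bar A_{t+1}=0$ and $\omega_t^+=\omega_t^-=(\theta\delta_n/\theta_t)^2\le\delta_n^2$. Thus $U_t^+=U_t^-$. Comparing Eqs.~\eqref{eq:obey} and~\eqref{eq:disobey} gives $\mathcal E_t\le(\delta_n^2-\Lambda(w_{n-1}))_+$. This is zero for $n\ge2$ and at most $\tau$ for $n=1$.

For $t<N$ we have $|\bar A_{t+1}|\le T\bar\theta\bar D$, so $\omega_t^+\le L^2\le\Lambda(W_{t+1})$. Also $|\omega_t^+-\omega_t^-|\le(2L+\eta/\theta)\eta/\theta$, which is at most $\tau/T$ for small $\eta$. Equation~\eqref{eq:obey} then gives $|U_t^+-U_t^-|\le(N-t)\tau/T$. This bounds the gain from switching to the other prescribed position. By Eq.~\eqref{eq:disobey}, any unprescribed position gains at most
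\[
 (N-t-1)\tau/T+\omega_t^{\sigma_t}-\Lambda(W_{t+1})\le(N-t)\tau/T\le\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:folk}]
Take $\delta_1=\sqrt\tau$ and $\delta_n=\sqrt{\Lambda(w_{n-1})}$ for $n\ge2$. The numbers $y_n=2\kappa w_n/\gamma^2$ satisfy
\begin{equation}\label{eq:y}
 y_1=\sqrt\tau/\gamma,\qquad y_n=y_{n-1}+\max\{\sqrt{y_{n-1}},\ \theta\nu y_{n-1}\}.
\end{equation}
In particular $y_n\ge(\tau/\gamma^2)^{2^{-n}}$, which is at least $1/2$ when $n$ equals the first term of Eq.~\eqref{eq:k}. Each further step multiplies $y_n$ by at least $1+\theta\nu$. So $2\kappa w_n\ge L^2$ when $n$ equals the right side of Eq.~\eqref{eq:k}.

Let $k\ge1$ be the first index with $\Lambda(w_k)\ge L^2$. If $k\ge T$, the equilibrium itself meets the claim. Otherwise apply Lemma~\ref{le:construction} with $\sigma_0=1$. Minimality of $k$ gives $\delta_n<L$ for $2\le n\le k$, and $\bar D+\eta/\theta\le L$ for small $\eta$. This proves the position bound. For a regime-dependent target, $\bar A_{t+1}$ depends only on $Z_{t+1}$, so both sign rules use only $(Z_t,u_t,R_t,Z_{t+1})$.
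\end{proof}

For a regime-dependent target and transition matrices with Dobrushin coefficient at most $\rho<1$, span contraction gives $\spn(\bar A_t)\le2\bar\theta\bar D/(1-\rho)$. One may then take $L=\bar D(1+\bar\theta/(1-\rho))$, which removes $T$ from Eq.~\eqref{eq:k}. Since we allowed unrestricted deviations, the policy also passes under any action constraint that contains its prescribed positions.

\subsection{The tolerance an audit needs}
Put $\beta=1+3\bar\theta$, $M=2+2\bar\kappa\beta+\beta^2$ and $K=M^2$. Let $D_n(\tau)$ be the supremum of $\|\Delta_{T-n}\|_\Sigma$ over all histories and all $\tau$-certified policies.

\begin{theorem}\label{th:rate}
Let $1\le n\le T$ and $\epsilon_n\le1/M$. Then
\[
 \frac{\theta}{\bar\theta}\min\{1,\gamma\}\;\tau^{2^{-n}}\ \le\ D_n(\tau)\ \le\ K\,\tau^{2^{-n}}.
\]
The lower bound holds for all $\tau<1$. It is achieved on every market path by a policy that uses only $(Z_{t-1},u_{t-1},R_{t-1},Z_t)$ and has zero deviation gain at every date but the last.
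\end{theorem}
Thus the largest tolerance that guarantees a small position error $r$ at the first date lies between $(cr)^{2^T}$ and $(Cr)^{2^T}$, with $c,C$ depending only on the constants in Eq.~\eqref{eq:constants}. For fixed constants and a target bounded away from equilibrium, the first term of Eq.~\eqref{eq:k} is optimal up to an additive constant.

The upper bound rests on a local estimate that we reuse in Section~5. For a set $S$ of histories at one date, write
\[
 G(S)=\tau+\sup_S|U|+2\bar\kappa\sup_S|A|+\sup_SA^2 .
\]

\begin{lemma}\label{le:local}
Let $\pi$ be $\tau$-certified. Suppose that from every history in a set $S'$, both $\pi_t$ and $u_t^\eq$ lead almost surely into $S$. Put $G=G(S)$. On $S'$,
\[
 \|\Delta_t\|_\Sigma\le3\sqrt G,\qquad |A_t|\le\beta\sqrt G,\qquad |U_t|\le G .
\]
If $G\le1$, then $G(S')\le M\sqrt G$.
\end{lemma}
\begin{proof}
Let $a=\sup_S|A|\le\sqrt G$. Equation~\eqref{eq:identity} gives
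\[
 -G\le Q_t(0)-\tau\le U_t\le G-(\|\Delta_t\|_\Sigma-a)_+^2 .
\]
Hence $|U_t|\le G$ and $\|\Delta_t\|_\Sigma\le a+\sqrt{2G}\le3\sqrt G$. Next, $|A_t|\le\bar\theta\|\Delta_t\|_\Sigma+a\le\beta\sqrt G$. Finally, $G(S')\le\tau+G+2\bar\kappa\beta\sqrt G+\beta^2G$, and $\tau\le G\le\sqrt G$ when $G\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $G_j$ be $G$ of the set of all histories with $j$ periods left, so $G_0=\tau$. For $j<n$ we have $K\epsilon_j\le K\epsilon_n^2\le1$. Lemma~\ref{le:local} and induction give $G_j\le K\epsilon_j$ for these $j$. One more application, with $G_{n-1}\le M^2\epsilon_n^2$ and $M\ge\max\{3,\beta\}$, shows that with $n$ periods left
\begin{equation}\label{eq:global}
 \|\Delta\|_\Sigma\le K\epsilon_n,\qquad |A|\le K\epsilon_n,\qquad |U|\le K\epsilon_n^2 .
\end{equation}
For the lower bound, use Lemma~\ref{le:construction} with $k=T$ and the sequence behind Eq.~\eqref{eq:y}. Then $\delta_n\ge\gamma(\tau/\gamma^2)^{2^{-n}}\ge\min\{1,\gamma\}\epsilon_n$, and the position error is $\theta\delta_n/\theta_t$.
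\end{proof}
Lemma~\ref{le:local} also holds with $\tau=0$, where it shows that the exact equilibrium is unique among all history-dependent policies. The failure above is therefore not caused by multiple equilibria.

\section{Certifying an agent that observes only wealth}
The preceding policy was built to defeat the audit. We now show that backward optimisation alone can produce the same error in the standard class of Markov policies.

Consider one asset with iid returns and positive mean. Rescale positions so that $\Var R=1$ and $\E R=\theta=\bar\theta$. Then $u^\eq=\theta/2$ and $Y=\theta(R-\theta)/2$, and we take $\bar\kappa=\E|Y|$. A \emph{wealth policy} has the form $\pi_t(X_t)$. In this section and Section~\ref{sec:smooth}, subscripts on $A,U,Q,\Delta$ count the periods left. Equation~\eqref{eq:identity} becomes
\begin{equation}\label{eq:wealthQ}
 Q_{n+1}(x,\delta)=\E U_n(X')-\theta\,\E[(R-\theta)A_n(X')]-\Var\bigl(\delta R+A_n(X')\bigr),
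\end{equation}
where $X'=x+(\theta/2+\delta)R$. Suppose that the last trading rule has one small step,
\begin{equation}\label{eq:step}
 \pi_{T-1}(x)=\theta/2+\sqrt\tau\,\mathbf 1\{x\le b\},
\end{equation}
at some wealth level $b$. Its deviation gain is at most $\tau$.

\begin{theorem}\label{th:wealth}
Assume that $R\ge-\ell$ and $\mathbb P(R=-\ell)=p>0$ for some $\ell>0$. There is $c>0$, depending only on the law of $R$, with the following property. Let $\pi$ be any $\tau$-certified wealth policy with last rule~\eqref{eq:step}. Whenever $1\le n\le T$ and $\tau^{2^{-n}}\le c$,
\[
 \pi_{T-n}(x)\ge u^\eq+c\,\tau^{2^{-n}}
\]
throughout a wealth interval of length $c\,\tau^{2^{-n}}$. If $R$ has finite support, such policies exist for every $\tau$, $b$ and $T$.
\end{theorem}

The optimal rules may have many discontinuities. The proof follows only the highest wealth level from which the agent steers towards the step.

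\begin{proof}
Put $\mu=\theta p(\theta+\ell)$ and $\alpha=\min\{\theta,\theta^2\mu/64\}$. Choose $c>0$ with
\[
 c\le1/M,\qquad Kc<\min\{\theta/2,\alpha\},\qquad 10K^2c^2<\mu\alpha,\qquad 4c\le\min\{1,\ell\}\sqrt{\mu\alpha}.
\]
We show by induction, as long as $\epsilon_n\le c$, that there is a level $b_n$ with two properties:
\begin{enumerate}
\item[(a)] the set $S_n=(b_n,\infty)$, with $n$ periods left, has $G(S_n)\le K\epsilon_n^2$;
\item[(b)] there are points $x_j\le b_n$ with $x_j\to b_n$ and $A_n(x_j)\ge\alpha\epsilon_n$.
\end{enumerate}
For $n=1$ take $b_1=x_j=b$. Then $G(S_1)=\tau$ and $A_1(b)=\theta\epsilon_1$. The conclusion of the theorem for $n=1$ is immediate from Eq.~\eqref{eq:step}.

Assume (a) and (b) for some $n<T$ with $\epsilon_{n+1}\le c$. Write $\epsilon=\epsilon_n$, and let $u(x)$ be the policy's position with $n+1$ periods left. Equation~\eqref{eq:global} gives $|A_n|\le K\epsilon$ and $|U_n|\le K\epsilon^2$ everywhere, and $0<u(x)<\theta$. Define
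\[
 \delta_*=\tfrac12\sqrt{\mu\alpha\epsilon},\qquad
 I=b_n+\ell\Bigl[\frac{\theta+\delta_*}2,\ \frac\theta2+\delta_*\Bigr],\qquad
 F=\{x:\ x-\ell u(x)\le b_n\}.
\]
Outside $F$, the policy leads almost surely into $S_n$.

\emph{Step 1: $I\subset F$.} Fix $x\in I$ and consider the positions $v_j=(x-x_j)/\ell$. Their errors $v_j-\theta/2$ converge to a number in $[\delta_*/2,\delta_*]$. Under $v_j$, next wealth is $x_j+v_j(R+\ell)$. It equals $x_j$ when $R=-\ell$. Otherwise it lies in $S_n$, except on the event $\{0<R+\ell\le(b_n-x_j)/v_j\}$, whose probability tends to zero.

We bound the three terms of Eq.~\eqref{eq:wealthQ}. The first is at least $-K\epsilon^2$. In the second, the atom contributes at least $\mu\alpha\epsilon$ by (b), and outcomes in $S_n$ contribute at least $-2\bar\kappa\sup_{S_n}|A_n|\ge-K\epsilon^2$ by (a). The exceptional event contributes $o(1)$. The variance is at most $2\delta_*^2+2K^2\epsilon^2+o(1)$. Since $\epsilon\le c^2$,
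\[
 \sup_\delta Q_{n+1}(x,\delta)\ge\mu\alpha\epsilon/2-4K^2\epsilon^2>K\epsilon^2 .
\]
Any position leading almost surely into $S_n$ has $Q_{n+1}+\tau\le G(S_n)\le K\epsilon^2$, so it fails the audit. Therefore $x\in F$.

\emph{Step 2: the error.} If $x\in F$ and $x\ge\min I$, then $\ell u(x)\ge x-b_n\ge\ell(\theta+\delta_*)/2$. Thus
\begin{equation}\label{eq:forced}
 \Delta_{n+1}(x)\ge\delta_*/2=\tfrac14\sqrt{\mu\alpha}\;\epsilon_{n+1}.
\end{equation}
This holds throughout $I$, whose length is $\ell\delta_*/2$. It proves the theorem's conclusion for $n+1$.

\emph{Step 3: the new level.} Let $b_{n+1}=\sup F$. It is finite because $u$ is bounded, and $b_{n+1}\ge\max I>b_n+\ell\theta/2$. From any $x>b_{n+1}$, both $u(x)$ and $\theta/2$ lead almost surely into $S_n$. Lemma~\ref{le:local} gives $G(S_{n+1})\le M\sqrt{K\epsilon^2}=K\epsilon_{n+1}^2$, which is (a). Points of $F$ close enough to $b_{n+1}$ satisfy Eq.~\eqref{eq:forced}. Since $\theta\sqrt{\mu\alpha}/4\ge2\alpha$, at those points
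\[
 A_{n+1}(x)\ge\theta\delta_*/2-K\epsilon\ge(2\alpha-Kc)\epsilon_{n+1}\ge\alpha\epsilon_{n+1},
\]
which is (b).

For existence, start from Eq.~\eqref{eq:step} and work backwards, choosing at each wealth a position within $\tau$ of the supremum in Eq.~\eqref{eq:wealthQ}. When $A_n,U_n$ are bounded, this supremum is finite and such positions are uniformly bounded. With finite support, $Q_{n+1}$ is semialgebraic whenever $A_n,U_n$ are. The selection can then be taken semialgebraic, hence Borel, and the induction continues.
\end{proof}

Optimising the earlier dates more accurately does not help, because the theorem covers every certified completion. Holding $u^\eq$ at those dates would keep all errors at most $\sqrt\tau$, but for small $\tau$ that policy fails the audit. If the last rule is left as it is, training the agent until it passes must increase its distance from equilibrium.

Some roughness of the return law is necessary for this effect. Section~\ref{sec:smooth} proves the following bound, which covers Gaussian returns.

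\begin{proposition}\label{pr:smooth}
Suppose instead that $R$ has an absolutely continuous density $f$ with $\int(1+r^2)|f'(r)|\,dr<\infty$. There is $C\ge1$, depending only on $f$, such that every $\tau$-certified wealth policy satisfies $\sup_x|\Delta_n(x)|\le C^n\sqrt\tau$ whenever $C^n\sqrt\tau\le1$.
\end{proposition}
Smoothness gives no protection once the agent observes its position and the last return: Theorems~\ref{th:folk} and~\ref{th:rate} include Gaussian markets.

\section{Financial interpretation and validation}
A one-step audit lets the agent react to the trial position. It cannot distinguish a good position from one that the agent's own later behaviour makes costly to change. An auditor can remove that reaction by replaying the agent's recorded positions.

Run the policy from its initial state, obtaining positions $u_t$ and terminal wealth $X_T$. Changing only the date-$t$ position to $v$ gives terminal wealth $X_T+R_t^\top(v-u_t)$. Completing the square shows that the largest resulting improvement is the \emph{replay gain}
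\[
 \mathcal E_t^\rep=\tfrac14\bigl\|m_t-2\Cov_t(R_t,X_T)\bigr\|_{\Sigma_t^{-1}}^2 .
\]
For a strategy, and hence for every policy considered in~\cite{tavakoli2026}, it equals $\mathcal E_t$.

\begin{proposition}\label{pr:replay}
For any policy, if $\mathcal E_t^\rep\le\tau$ almost surely at every date, then almost surely
\[
 \|\Delta_{T-n}\|_\Sigma\le\bigl(1+n\bar\theta e^{n\bar\theta^2/2}\bigr)\sqrt\tau .
\]
\end{proposition}
\begin{proof}
By Eqs.~\eqref{eq:foc} and~\eqref{eq:mean}, $\mathcal E_t^\rep=\|q_t\|_\Sigma^2$ with $q_t=\Delta_t+\Sigma_t^{-1}\Cov_t(R_t,A_{t+1})$. Therefore
\[
 A_t=m_t^\top q_t+\E_t\bigl[\bigl(1-m_t^\top\Sigma_t^{-1}(R_t-m_t)\bigr)A_{t+1}\bigr].
\]
Cauchy--Schwarz gives $\|A_t\|_\infty\le\bar\theta\sqrt\tau+(1+\bar\theta^2)^{1/2}\|A_{t+1}\|_\infty$. Hence $\|A_{T-n}\|_\infty\le n\bar\theta e^{n\bar\theta^2/2}\sqrt\tau$. Finally, $\|\Cov_t(R_t,A_{t+1})\|_{\Sigma_t^{-1}}^2\le\Var_tA_{t+1}$, so $\|\Delta_t\|_\Sigma\le\sqrt\tau+\|A_{t+1}\|_\infty$.
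\end{proof}

The residual formula of Tavakoli et al.\ extends to this gain. Let $c_t$ be a bounded critic on the agent's full state, with $c_T=0$. Along the agent's own paths put
\[
 e_t=c_t-m_t^\top u_t-\E_tc_{t+1},\qquad g_t=m_t-2\Cov_t(R_t,c_{t+1})-2\Sigma_tu_t .
\]
The critic error at date $t+1$ is $\E_{t+1}\sum_{j>t}e_j$. Their argument applies with Dobrushin coefficient one and gives
\[
 2\sqrt{\mathcal E_t^\rep}\le\|g_t\|_{\Sigma_t^{-1}}+\sum_{j>t}\spn(e_j).
\]
The vector $g_t$ omits the effect of today's position on later decisions. That omission is what keeps the audit informative.

\paragraph{A worked validation decision.}
Let $R=0.04\pm0.12$ with equal probabilities, $s=\varphi=1$ and $T=12$. Then $\theta=1/3$, $\kappa=1/6$, $\nu=1$ and $\gamma=1/9$. The worked decision in~\cite{tavakoli2026} uses $\tau=10^{-3}$. We impose $\tau=10^{-30}$ and apply Lemma~\ref{le:construction} with $k=T$ and $\sigma_0=-1$. Equation~\eqref{eq:y} gives the following positions, which are the same on every path.
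\begin{center}\small
\begin{tabular}{lrrrrrrrrrr}
\toprule
Date & 0&1&2&3&4&5&6&7&8&9--11\\
\midrule
$u_t/u^\eq$ & $-0.93$&$-0.63$&$-0.33$&$-0.03$&0.25&0.51&0.74&0.91&0.99&1.00\\
\bottomrule
\end{tabular}
\end{center}
The deviation gain is zero at the first eleven dates and $10^{-30}$ at the last, so the one-step audit accepts. The initial criterion, net of initial wealth, is $0.053$ against $0.333$ at equilibrium. The replay gain at date $0$ is $0.104$, and the replay audit rejects.

More frequent trading does not help. For iid Gaussian returns with mean and variance proportional to a step $h$, and $T=1/h$, both $\theta$ and $\kappa$ have order $\sqrt h$ while $\nu=1$. For a uniformly bounded target and tolerance $e^{-1/h}$, Eq.~\eqref{eq:k} gives a closing window of calendar length $O(\sqrt h\log(1/h))$, which tends to zero.

\paragraph{Scope of the results.}
Theorems~\ref{th:folk} and~\ref{th:rate} describe what passing an audit implies. They do not say how often a particular training algorithm produces these policies. Theorem~\ref{th:wealth} needs a particular last-date error and reaches only a market-dependent constant; it is not a folk theorem for wealth-only policies. Holdings enter as information, and no transaction costs are charged. The replay bound assumes exact conditional moments, and we give no sampled version of it.

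\section{Smooth return laws}\label{sec:smooth}
\begin{proof}[Proof of Proposition~\ref{pr:smooth}]
For bounded Borel $g$ and $j\in\{0,1\}$, let $\Phi(v)=\E[R^jg(x+vR)]$. With $\psi(r)=r^jf(r)$ and $v>0$,
\[
 \Phi(v)=\int g(x+y)\,\frac{\psi(y/v)}{v}\,dy,\qquad
 \int\Bigl|\partial_v\frac{\psi(y/v)}v\Bigr|\,dy=\frac1v\int|(r\psi(r))'|\,dr<\infty .
\]
Hence $|\Phi(\theta/2+\delta)-\Phi(\theta/2)|\le C_1\|g\|_\infty|\delta|$ for $|\delta|\le\theta/4$. Since $|\Phi|\le\|g\|_\infty\E|R|^j$, the bound holds for all $\delta$ after enlarging $C_1$.

Let $B_n=\max\{\sup|A_n|,\sup|U_n|\}$ and suppose $B_n\le1$. Equation~\eqref{eq:wealthQ} reads
\[
 Q_{n+1}(x,\delta)=-\delta^2+\E U_n(X')-(\theta+2\delta)\Cov(R,A_n(X'))-\Var A_n(X').
\]
Applying the preceding bound to $U_n$, $A_n$ and $A_n^2$ gives
\[
 Q_{n+1}(x,\delta)-Q_{n+1}(x,0)\le-\delta^2+C_2B_n|\delta| .
\]
At the policy's own position the left side is at least $-\tau$, so $|\Delta_{n+1}|\le\sqrt\tau+C_2B_n$. Also $|A_{n+1}|\le B_n+\theta|\Delta_{n+1}|$, and Lemma~\ref{le:local} gives $|U_{n+1}|\le\tau+(2+2\bar\kappa)B_n$. Thus both $B_{n+1}+\sqrt\tau$ and $\sup|\Delta_{n+1}|$ are at most $C(B_n+\sqrt\tau)$. Induct from $B_0=0$.
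\end{proof}

\section{Lipschitz policies}
The policy of Section~4 tests positions for equality. The rate $\tau^{2^{-T}}$ does not rely on that discontinuity.

\begin{proposition}
In the one-asset iid market of Section~5, suppose $|R-\theta|\le B$ and put $\lambda=\min\{1,\theta/8,\theta^2/(4B)\}$. For every $T$ and $\tau<1$ there is a $\tau$-certified policy with initial error $\lambda\tau^{2^{-T}}$ that is Lipschitz in the previous position and return, uniformly in $T$ and $\tau$.
\end{proposition}
\begin{proof}
For $|\delta|\le\theta/8$ define $H(\delta)=\sqrt{\theta^2/4+\theta\delta}-\theta/2-\delta$. Direct calculation gives
\[
 (\delta+H)^2+\theta H=0,\qquad |H|\le4\delta^2/\theta,\qquad |H'|\le1/2,
\]
and $\delta+H$ has the sign of $\delta$. Let $[\cdot]_n$ denote clipping to $[-\lambda\epsilon_n,\lambda\epsilon_n]$. With subscripts again denoting dates and $n=T-t$, set
\[
 \Delta_0=\lambda\epsilon_T,\qquad \Delta_{t+1}=H\bigl([u_t-\theta/2]_n\bigr)\,(R_t-\theta)/\theta .
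\]
This policy has the stated Lipschitz property. The choice of $\lambda$ gives $|\Delta_t|\le\lambda\epsilon_n$ at every history. Later errors have conditional mean zero, so $A_t=\theta\Delta_t$. For $t\le T-2$, Eq.~\eqref{eq:identity} becomes
\[
 Q_t(\delta)=\E_tU_{t+1}-\theta H([\delta]_n)-\bigl(\delta+H([\delta]_n)\bigr)^2 .
\]
This equals $\E_tU_{t+1}$ inside the clipping interval and is smaller outside. At the last date $Q_{T-1}(\delta)=-\delta^2$ and $U_{T-1}\in[-\tau,0]$. Backward induction gives $U_t\in[-\tau,0]$ and $Q_t\le0$ everywhere, so $\mathcal E_t\le\tau$.
\end{proof}

\section{Conclusion}
In the frictionless markets studied here, the meaning of a one-step mean--variance certificate depends on the agent's inputs. For market-only policies it controls positions at rate $\sqrt\tau$. Once the previous position and last market transition are observed, the rate is $\tau^{2^{-n}}$, and any bounded strategy can pass outside a closing window. With one asset and finitely many iid outcomes, wealth alone can produce the same rate. Agents that observe their own portfolio should therefore be audited with their later positions held fixed.

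\begin{thebibliography}{99}\small
\bibitem{akerlof1985} G. A. Akerlof and J. L. Yellen. Can small deviations from rationality make significant differences to economic equilibria? \emph{American Economic Review} 75 (1985), 708--720.
\bibitem{barlo2009} M. Barlo, G. Carmona and H. Sabourian. Repeated games with one-memory. \emph{Journal of Economic Theory} 144 (2009), 312--336.
\bibitem{basak2010} S. Basak and G. Chabakauri. Dynamic mean-variance asset allocation. \emph{Review of Financial Studies} 23 (2010), 2970--3016.
\bibitem{bayraktar2023} E. Bayraktar, Z. Wang and Z. Zhou. Stability of equilibria in time-inconsistent stopping problems. \emph{SIAM Journal on Control and Optimization} 61 (2023), 674--696.
\bibitem{benoit1985} J.-P. Beno\^it and V. Krishna. Finitely repeated games. \emph{Econometrica} 53 (1985), 905--922.
\bibitem{bjork2014} T. Bj\"ork and A. Murgoci. A theory of Markovian time-inconsistent stochastic control in discrete time. \emph{Finance and Stochastics} 18 (2014), 545--592.
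\bibitem{chou1988} C.-F. Chou and J. Geanakoplos. The power of commitment. Cowles Foundation Discussion Paper 885, 1988.
\bibitem{conlon1996} J. R. Conlon. Cooperation for pennies: a note on $\varepsilon$-equilibria. \emph{Journal of Economic Theory} 70 (1996), 489--500.
\bibitem{czichowsky2013} C. Czichowsky. Time-consistent mean-variance portfolio selection in discrete and continuous time. \emph{Finance and Stochastics} 17 (2013), 227--271. Numbering follows arXiv:1205.4748.
\bibitem{dai2023} M. Dai, Y. Dong and Y. Jia. Learning equilibrium mean-variance strategy. \emph{Mathematical Finance} 33 (2023), 1166--1212.
\bibitem{desmettre2026} S. Desmettre. Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376, 2026.
\bibitem{dong2026} J. Dong, Z. Wang and Z. Zhou. Weak $\tilde\varepsilon$-equilibria for time-inconsistent control in continuous-time. arXiv:2612.36342, 2026.
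\bibitem{ely2002} J. C. Ely and J. V\"alim\"aki. A robust folk theorem for the prisoner's dilemma. \emph{Journal of Economic Theory} 102 (2002), 84--105.
\bibitem{guo2026} X. Guo, Y. Huang and X. Yu. Deterministic policy gradient for learning equilibrium in time-inconsistent control problems. arXiv:2606.11798, 2026.
\bibitem{harris2001} C. Harris and D. Laibson. Dynamic choices of hyperbolic consumers. \emph{Econometrica} 69 (2001), 935--957.
\bibitem{hu2012} Y. Hu, H. Jin and X. Y. Zhou. Time-inconsistent stochastic linear--quadratic control. \emph{SIAM Journal on Control and Optimization} 50 (2012), 1548--1572.
\bibitem{kakade2002} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML} (2002), 267--274.
\bibitem{lesmana} N. S. Lesmana and C. S. Pun. A subgame perfect equilibrium reinforcement learning approach to time-inconsistent problems. arXiv:2110.14295, 2021.
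\bibitem{radner1980} R. Radner. Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. \emph{Journal of Economic Theory} 22 (1980), 136--154.
\bibitem{tavakoli2026} M. Tavakoli, S. Tavakoli, F. Salmani, A. Amini, M. H. Rohban, G. Aminian and A. Habibnia. Certifying reward alignment in portfolio reinforcement learning. arXiv:2610.34153, 2026.
\bibitem{wu2026} C.-H. Wu. Feedback cycles in exploratory equilibria. arXiv:2607.18128, 2026.
\end{thebibliography}

\end{document}
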